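\documentclass[journal]{IEEEtran}
\usepackage{cite,amssymb,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{sasm}[thm]{Standing Assumption}

\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bV}{\mathbb V}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\diag}{\operatorname{diag}}
\def\red{\hfill $\lhd$}
\allowdisplaybreaks[4]

\title{Model and Controller Reduction for Nonlinear Systems without Odd Symmetry: An Impossibility Theorem and a Remedy}
\author{Claude}
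\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized differential (GD) balancing has an a priori error bound and gives stabilizing reduced-order controllers when the drift is odd. In this paper, we study what remains without this symmetry. First, we show that the error bound is lost for every method that returns a continuous, possibly time-varying, state-space model. For all $\sigma,\delta\in(0,1)$ and every order $r$, we construct a smooth system with gain at most one and GD singular values $4,3,\sigma,\dots,\sigma$ such that every model of order $r$ has $L_2$-error at least $1-\delta$. For an odd drift, two states would give error at most $2\sigma$. Even if $\sigma$ occurs only once, the error of all second-order models can stay above an absolute constant. Next, we give a remedy for linear systems in feedback with monotone nonlinear blocks, provided that the Lyapunov or Riccati inequalities hold with one multiplier per block. When states and blocks are truncated at a common level, and both are counted, the twice-the-tail error bound and the small-gain condition for $H_\infty$ controller reduction hold without symmetry or growth conditions. The same reduced-order design tracks every trajectory of the plant.
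\end{abstract}

\section{Introduction}
A central goal of nonlinear model and controller reduction is to predict, from a list of singular values, how many states are needed. For linear systems, balanced truncation~\cite{Moore} achieves this: its error is at most twice the sum of the distinct neglected Hankel singular values~\cite{Enns,Glover}. A related sum certifies that a reduced-order controller stabilizes the plant~\cite{MG}. Balancing has been extended to nonlinear systems~\cite{Scherpen,PF}, but a comparable error bound has been hard to obtain; see, e.g.,~\cite{KGB}.

The twice-the-tail bound is available for generalized incremental balancing~\cite{BVSN} and for generalized differential (GD) balancing~\cite{KS,Kawano}. On this basis, Kawano~\cite{Kawano} gives a controller reduction method that guarantees closed-loop stability and requires only linear matrix inequalities (LMIs). These error bounds and the closed-loop guarantee assume an \emph{odd} drift. The extension to stochastic systems in~\cite{Redmann} also assumes a symmetry. Oddness excludes diodes, one-sided contacts, and rectified linear units. It is also usually destroyed by a change of operating point. It is therefore natural to ask whether the assumption comes from the proof, from the choice of truncation, or from the problem itself.

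Our first objective is to show that it comes from the problem itself. We construct systems with two dominant states whose other GD singular values all equal an arbitrarily small $\sigma$. Nevertheless, no continuous model of a prescribed order is appreciably better than the model $y_r=0$. The model may be nonlinear and time-varying, and no bound is imposed on its Lipschitz constants. A rank argument for the Hankel operator cannot give this result, since erasing all minor states at one instant changes the output by at most $\sigma\|u\|$. Instead, we confuse the model repeatedly, using the topological Tverberg theorem~\cite{BSS}. The argument is in the spirit of lower bounds for deterministic streaming algorithms~\cite{AMS}, and it borrows min-wise sampling from~\cite{Broder}. A degree argument covers the case of a single neglected state.

Our second objective is to recover the error bound from additional information that is still computable by LMIs. We write the system as a linear part in feedback with nonlinear blocks, and we give each block its own singular value. Such values and their sums appear in~\cite{BDG} for linear uncertainty, and in~\cite{ARB} for uncertain and nonlinear components described by integral quadratic constraints. Systems with a repeated odd nonlinearity are treated in~\cite{CG1,CG2}. We claim no novelty for the LMIs. Our point is that \emph{no symmetry is needed if states and blocks are removed together, in increasing order of their values}. Bounds without symmetry are also known when only a linear subsystem is reduced~\cite{BVN}, but their constants depend on the gains of the interconnection. Here the constant is two.

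Our last objective is controller reduction for the same class of systems. We obtain the stability condition of~\cite{MG,Kawano}, now counting removed blocks as well as removed states, without oddness. As a consequence, one reduced-order design applies around every trajectory of the plant.

Section~\ref{sec:neg} contains the impossibility theorem. Sections~\ref{sec:mod} and~\ref{sec:con} treat model reduction and controller reduction, respectively. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:end} concludes. The proofs are collected in the Appendices.

{\it Notation}: We write $|x|$ for the Euclidean norm, $|x|_W^2:=x^\top Wx$, and $\|u\|$ for the norm of $L_2[0,\infty)$. The Jacobian of $f$ is $\partial f$. The smooth functions with compact support in an open interval $I$ form the set $C_c^\infty(I)$. Global exponential stability is abbreviated as GES.

\section{Limits of Generalized Differential Balancing}\label{sec:neg}
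In this section, we recall GD Gramians and show that, without oddness, their singular values do not control the best achievable error.

\subsection{Generalized Differential Gramians}
Consider
\begin{align}
\dot x=f(x)+Bu,\quad y=Cx, \label{sys}
\end{align}
where $x(t)\in\bR^n$, $f$ is of class $C^1$, and $f(0)=0$. Following~\cite{Kawano}, matrices $X,Y\succ0$ are called \emph{GD Gramians} for $\varepsilon\ge0$ if, for all $x\in\bR^n$,
\begin{align}
\partial f(x)X+X\partial^\top f(x)+BB^\top+\varepsilon X&\preceq0,\label{gdc}\\
Y\partial f(x)+\partial^\top f(x)Y+C^\top C+\varepsilon Y&\preceq0.\label{gdo}
\end{align}
The \emph{GD singular values} $\sigma_1\ge\dots\ge\sigma_n$ are the square roots of the eigenvalues of $XY$. If $f$ is odd and $\sigma_r>\sigma_{r+1}$, balanced truncation to order $r$ satisfies
\begin{align}
\|y-y_r\|\le2\sum_{i>r}\sigma_i\,\|u\| \label{odd}
\end{align}
for zero initial states~\cite[Sec.~II-D]{Kawano}. As in the linear case, a repeated value needs to be counted only once; see Appendix~\ref{app:odd}.

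\subsection{An Obstruction for All Reduced-Order Models}
To exclude all reduction methods at once, we allow a wide class of models.

\begin{defn}\label{def:model}
A \emph{model of order $r$} is a system
\begin{align*}
\dot\zeta=F(t,\zeta,u),\quad y_r=F_0(t,\zeta,u),\quad \zeta(0)=\zeta_0\in\bR^r,
\end{align*}
where $F$ and $F_0$ are continuous, $F$ is Lipschitz in $\zeta$ on compact sets, and the solution exists on $[0,\infty)$ for each $u\in C_c^\infty(0,\infty)$. Its \emph{error} is the least $\cE\in[0,\infty]$ such that $\|y-y_r\|\le\cE\|u\|$ for all these inputs. Here $y$ is the output of~\eqref{sys} from $x(0)=0$. \red
\end{defn}

Models of lower order are included by adding idle states. The following is our first main result.

\begin{thm}\label{thm:neg}
There is an absolute constant $c>0$ such that the following holds for every $\sigma\in(0,1)$.
\begin{enumerate}
\item There is a third-order system~\eqref{sys} with GD singular values $4,3,\sigma$ for which every model of order two has error at least $c$.
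\item For every integer $r\ge1$ and every $\delta\in(0,1)$, there is a system~\eqref{sys} with GD singular values $4,3,\sigma,\dots,\sigma$ for which every model of order $r$ has error at least $1-\delta$.
\end{enumerate}
In both items, $u$ and $y$ are scalar, $f$ is smooth and globally Lipschitz, the Gramians are valid for some $\varepsilon>0$, and $\|y\|\le\|u\|$ from the zero initial state. \red
\end{thm}

By item 1), no method can guarantee~\eqref{odd} for all drifts, even if the factor two is replaced by a larger constant. By item 2), increasing the order does not help when repeated values are counted once. Indeed, the model $y_r=0$ already has error at most one. An odd system with the same Gramians would have a second-order model with error at most $2\sigma$. The dimension $n$ in item 2) depends on $\sigma$, $r$, and $\delta$, and it is very large.

\begin{rem}
Integrating~\eqref{gdc} and~\eqref{gdo} shows that resetting the minor states to zero at one instant changes the later output by at most $\sigma\|u\|$. Thus the obstruction is cumulative. In our construction, the minor states count the energy that has arrived at each phase of a long period. The sign of the response changes very slowly with the logarithm of this count. The slow dependence keeps $\sigma$ small, but a model of low order cannot tell frequently used phases from rarely used ones. \red
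\end{rem}

\section{Structured Generalized Differential Balancing}\label{sec:mod}
Theorem~\ref{thm:neg} shows that an error bound without symmetry needs more information than the GD singular values. In this section, we obtain that information from the nonlinear components of the system.

\subsection{Structured Gramians}
Consider
\begin{align}
\dot x=Ax+\sum_{j=1}^qG_j\psi_j(t,H_jx)+Bu,\quad y=Cx. \label{lure}
\end{align}
We call the maps $\psi_j:[0,\infty)\times\bR^{k_j}\to\bR^{k_j}$ \emph{blocks}.

\begin{sasm}\label{asm}
Each $\psi_j$ is continuous, is Lipschitz in its second argument on compact sets, and satisfies $\psi_j(t,0)=0$. Moreover, there is $d_j\ge0$ such that
\begin{align}
(b-b')^\top(a-a')\ge d_j|b-b'|^2 \label{mono}
\end{align}
whenever $b=\psi_j(t,a)$ and $b'=\psi_j(t,a')$. \red
\end{sasm}

For $d_j=0$, this is monotonicity, which allows $a^3$ and $e^a-1$. For a scalar block, $d_j=1$ means slopes in $[0,1]$. A map $\varphi:\bR^k\to\bR^k$ with $\varphi(0)=0$ and Lipschitz constant $L$ is covered by taking $\psi(a)=(a+\varphi(a)/L)/2$ and $d_j=1$.

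Let $G:=[G_1\ \cdots\ G_q]$ and $D:=\diag(d_jI_{k_j})$, and stack the $H_j$ and the $\psi_j$ into $H$ and $\psi$. Given $\varepsilon\ge0$, define
\begin{align*}
\cA:=\begin{bmatrix}A+\frac\varepsilon2I&G\\H&-D\end{bmatrix},\quad
\cB:=\begin{bmatrix}B\\0\end{bmatrix},\quad
\cC:=\begin{bmatrix}C&0\end{bmatrix}.
\end{align*}
A symmetric matrix $\diag(W,w_1I_{k_1},\dots,w_qI_{k_q})$ with $W\in\bR^{n\times n}$ is called \emph{structured}, and $W$ is its \emph{state part}.

\begin{defn}
\emph{Structured Gramians} are structured matrices $\cX,\cY\succ0$ satisfying
\begin{align}
\cA\cX+\cX\cA^\top+\cB\cB^\top&\preceq0,\label{sc}\\
\cY\cA+\cA^\top\cY+\cC^\top\cC&\preceq0.\label{so}
\end{align}
\red
\end{defn}

These two LMIs are the S-procedure relaxations of~\eqref{gdc} and~\eqref{gdo}. If $\psi$ is time-invariant and of class $C^1$, the state parts of $\cX$ and $\cY$ are GD Gramians. To see this, evaluate the inequalities for $\cX^{-1}$ and $\cY$ at $(\delta x,\partial\psi\,H\delta x)$ and use~\eqref{mono}.

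\begin{rem}\label{rem:cube}
There is a partial converse. Let all blocks be scalar, with $d_j=1$, $G_j\ne0$, and $H_j\ne0$. Suppose that~\eqref{gdc} and~\eqref{gdo} hold with $\partial f$ replaced by $A+\sum_j\theta_jG_jH_j$ whenever all $|\theta_j-\frac12|\le\frac\pi4$. Then $X$ and $Y$ extend to structured Gramians, by the rank-two case of the matrix cube theorem~\cite{BN}. For $q=1$, the range $\theta_1\in[0,1]$ suffices by the S-lemma. Thus, compared with checking all vertices of a box of slopes, the structure costs at most a factor $\pi/2$ in the width of the box. \red
\end{rem}

\subsection{Model Reduction}
For $\mu_j>0$, replacing $(G_j,H_j,\psi_j(t,a))$ by $(G_j/\mu_j,\mu_jH_j,\mu_j\psi_j(t,a/\mu_j))$ changes neither~\eqref{lure} nor~\eqref{mono}. Together with a change of state $x\mapsto Tx$, this acts on $(\cA,\cB,\cC)$ as the similarity $\diag(T,\mu_1I,\dots,\mu_qI)$. Hence there are \emph{balanced coordinates} in which
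\begin{align*}
\cX=\cY=\Sigma:=\diag(\sigma_1,\dots,\sigma_n,\tau_1I_{k_1},\dots,\tau_qI_{k_q})
\end{align*}
with $\sigma_1\ge\dots\ge\sigma_n$. We call $\sigma_i$ the \emph{value} of the $i$th state and $\tau_j$ the value of the $j$th block.

For $\kappa>0$, \emph{truncation at level $\kappa$} removes every state and every block whose value is at most $\kappa$. If $r$ states remain and $E:=[I_r\ 0]^\top$, the result is
\begin{align}
\dot x_r&=E^\top\Big(AEx_r+\sum_{\tau_j>\kappa}G_j\psi_j(t,H_jEx_r)+Bu\Big),\nonumber\\
y_r&=CEx_r.\label{rsys}
\end{align}
Let $\bV_\kappa$ be the set of distinct removed values.

\begin{thm}\label{thm:mod}
Suppose that~\eqref{lure} has structured Gramians for some $\varepsilon\ge0$. Then, for every $\kappa>0$,
\begin{enumerate}
\item the retained part of $\Sigma$ satisfies~\eqref{sc} and~\eqref{so} for the reduced-order model~\eqref{rsys};
\item for zero initial states and all $u\in L_2$,
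\begin{align*}
\|y-y_r\|\le2\sum_{s\in\bV_\kappa}s\,\|u\|.
\end{align*}
\red
\end{enumerate}
\end{thm}

The bound contains no Lipschitz constant, decay rate, or measure of asymmetry. Moreover, the model~\eqref{rsys} evaluates only the retained nonlinearities. We can also bound the error of the model used in~\cite{Kawano}, which keeps all of them.

\begin{cor}\label{cor:state}
In the setting of Theorem~\ref{thm:mod}, let $\sigma_r>\sigma_{r+1}$. Let $\tilde y_r$ be the output obtained by removing the last $n-r$ balanced states and no block. Then, for zero initial states,
\begin{align*}
\|y-\tilde y_r\|\le\Big(2\sum_{i>r}\sigma_i+4\sum_{\tau_j\le\sigma_{r+1}}\tau_j\Big)\|u\|.
\end{align*}
\red
\end{cor}

In particular,~\eqref{odd} holds without oddness when every $\tau_j$ exceeds $\sigma_{r+1}$. In all cases, the additional term is at most $4q\sigma_{r+1}$.

\section{Structured LQG and $H_\infty$-Balancing}\label{sec:con}
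In this section, the system~\eqref{lure} may be unstable. We first reduce its coprime representation. We then design a full-order controller and reduce it.

\subsection{Riccati Inequalities and Coprime Representations}
For $\beta\in(0,1]$, consider structured solutions $\cP,\cQ\succ0$ of
\begin{align}
-\cR:=\cP\cA+\cA^\top\cP-\beta^2\cP\cB\cB^\top\cP+\cC^\top\cC&\preceq0,\label{rp}\\
\cA\cQ+\cQ\cA^\top-\beta^2\cQ\cC^\top\cC\cQ+\cB\cB^\top&\preceq0.\label{rq}
\end{align}
By Schur complements, these are LMIs in $\cP^{-1}$ and $\cQ^{-1}$. The choice $\beta=1$ corresponds to LQG balancing. As before, there are balanced coordinates in which $\cP=\cQ=\Pi$ is diagonal. Truncation at level $\kappa$ and the set $\bV_\kappa$ now refer to the entries of $\Pi$. Taking principal submatrices shows that both inequalities pass to the truncated system. Define
\begin{align}
\rho:=2\sum_{s\in\bV_\kappa}\frac{\beta s}{\sqrt{1+\beta^2s^2}}.\label{rho}
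\end{align}

Let $P$ be the state part of $\cP$. The \emph{right coprime representation} is~\eqref{lure} under the feedback $u=v-\beta^2B^\top Px$, with input $v$ and output $g:=(u,\beta y)$.

\begin{thm}\label{thm:rcr}
Suppose that~\eqref{rp} and~\eqref{rq} have structured solutions $\cP,\cQ\succ0$ for some $\varepsilon\ge0$. Then the right coprime representations of~\eqref{lure} and of its truncation at level $\kappa$ satisfy $\|g-g_r\|\le\rho\|v\|$ for zero initial states and all $v\in L_2$. \red
\end{thm}

\subsection{Full-Order Controller Design}
We use the generalized plant of~\cite{MG,Kawano}:
\begin{align}
\dot x&=Ax+G\psi(t,Hx)+B(u+w_u),\nonumber\\
y&=Cx+w_y,\quad z=(u,Cx),\quad w=(w_u,w_y).\label{gsys}
\end{align}
Fix $\gamma>1$ and let $\beta:=\sqrt{1-\gamma^{-2}}$. Separating states from blocks, write
\begin{align*}
\cS:=\gamma^2\cQ^{-1}-\cP=\begin{bmatrix}S&0\\0&S_b\end{bmatrix},\quad
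\cR=\begin{bmatrix}R_{11}&R_{12}\\R_{12}^\top&R_{22}\end{bmatrix}.
\end{align*}
The controller is
\begin{align}
\dot x_c&=(A-\beta^2BB^\top P)x_c+Gb_c\nonumber\\
&\quad+S^{-1}\big(\gamma^2C^\top(y-Cx_c)-R_{11}x_c-R_{12}b_c\big),\nonumber\\
a_c&=Hx_c-S_b^{-1}(R_{12}^\top x_c+R_{22}b_c),\nonumber\\
b_c&=\psi(t,a_c),\qquad u=-B^\top Px_c.\label{ctrl}
\end{align}
Placing a copy of each block in the controller is familiar from gain scheduling~\cite{Packard,AG} and from~\cite{CG2}. Here the arguments $H_jx$ of the blocks are not measured.

\begin{thm}\label{thm:full}
Given $\varepsilon\ge0$ and $\gamma>1$, suppose that
\begin{enumerate}
\renewcommand{\theenumi}{\Roman{enumi}}
\item \eqref{rp} and~\eqref{rq} have structured solutions $\cP,\cQ\succ0$;
\item $\gamma^2>\lambda_{\max}(\cP\cQ)$.
\end{enumerate}
Then the equations for $(a_c,b_c)$ decouple block by block and have a unique solution. The closed loop of~\eqref{gsys} and~\eqref{ctrl} satisfies $\|z\|\le\gamma\|w\|$ for zero initial states. If $\varepsilon>0$ and $w=0$, it is GES at the origin. \red
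\end{thm}

In~\cite[Sec.~IV-A]{Kawano}, a bound on the residual of the control inequality must be inserted into the filter inequality. Here the residual $\cR$ enters the controller instead, and the two inequalities are coupled only through item~II).

\subsection{Controller Reduction}
Let $K_\kappa$ be the controller~\eqref{ctrl} built from the plant truncated at level $\kappa$ and the retained part of $\Pi$. It contains only the retained states and blocks. The following is the main result on controller reduction.

\begin{thm}\label{thm:red}
Suppose that
\begin{enumerate}
\renewcommand{\theenumi}{\Roman{enumi}}
\item the hypotheses of Theorem~\ref{thm:full} hold;
\item $\rho(1+\gamma\beta^{-1})<1$, with $\rho$ as in~\eqref{rho}.
\end{enumerate}
Then the closed loop of the full-order plant~\eqref{gsys} and $K_\kappa$ has the following properties.
\begin{enumerate}
\item For $w\in L_2$, all solutions exist on $[0,\infty)$. For zero initial states,
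\begin{align*}
\|z\|\le\Big(\gamma+\frac{\rho(1+\gamma)^2}{\beta-\rho(\beta+\gamma)}\Big)\|w\|.
\end{align*}
\item If $\varepsilon>0$ and $w=0$, the origin is GES with rate $\varepsilon/2$. In balanced coordinates, the overshoot constant depends only on $\Pi$, $\gamma$, and $\kappa$. \red
\end{enumerate}
\end{thm}

Item II) has the same form as the condition for odd drifts in~\cite[Sec.~IV-B]{Kawano}, with the removed blocks included in the sum.

Unlike oddness, Assumption~\ref{asm} survives a shift to any solution $(x^*,u^*)$ of~\eqref{lure} on $[0,\infty)$. Indeed, $x-x^*$ satisfies~\eqref{lure} with input $u-u^*$, the same matrices, and the blocks
\begin{align*}
\psi_j^*(t,a):=\psi_j(t,H_jx^*(t)+a)-\psi_j(t,H_jx^*(t)).
\end{align*}
Theorem~\ref{thm:red} therefore gives the following.

\begin{cor}\label{cor:track}
Let the hypotheses of Theorem~\ref{thm:red} hold with $\varepsilon>0$, and let $w=0$. Use $K_\kappa$ with the blocks $\psi_j^*$ and the input $y-Cx^*$, and add $u^*$ to its output. Then $x-x^*\to0$ exponentially from every initial state, with constants independent of $(x^*,u^*)$. \red
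\end{cor}

\section{Examples}\label{sec:ex}
We verify the hypotheses by hand for the chain
\begin{align*}
\dot x_1&=a_1x_1+\psi_{1,2}(x_2)+2u,\qquad y=2x_1,\\
\dot x_i&=-3x_i+\psi_{i,i-1}(x_{i-1})+\psi_{i,i+1}(x_{i+1}),\quad 2\le i\le n,
\end{align*}
where the term $\psi_{n,n+1}$ is absent. The couplings are arbitrary functions that vanish at zero and have slopes in $[0,1]$, such as $\max(a,0)$.

Let $\varepsilon=1$. Let $\Sigma$ give state $i$ the value $2\cdot4^{1-i}$, and give both blocks between $i$ and $i+1$ the value $4^{1-i}$. For $\cW=\Sigma$ or $\Sigma^{-1}$, with state weights $w_i$, the block $\psi_{i,k}$ has weight $\lambda=\sqrt{w_iw_k}$. Its contribution to $2\chi^\top\cW\cA\chi$, where $\chi=(x,b)$, is
\begin{align*}
2b_{ik}(w_ix_i+\lambda x_k-\lambda b_{ik})\le\sqrt{w_i/w_k}\,(w_ix_i^2+w_kx_k^2).
\end{align*}
The two blocks between neighbors have factors $2$ and $1/2$. Summation gives
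\begin{align}
2\chi^\top\cW\cA\chi\le(2a_1+\tfrac72)w_1x_1^2.\label{exq}
\end{align}
For $1\le r<n$, the level $\kappa=4^{1-r}$ retains $r$ states and $2(r-1)$ blocks. The distinct removed values sum to less than $2\kappa$.

\subsection{Model Reduction}
For $a_1=-3$,~\eqref{exq} shows that $\cX=\cY=\Sigma$ are structured Gramians. Theorem~\ref{thm:mod} gives $\|y-y_r\|\le4^{2-r}\|u\|$ for every $n$ and all couplings.

\subsection{Controller Reduction}
For $a_1=1/4$, the chain is unstable. By~\eqref{exq}, $\cP=\cQ=\Sigma$ solve~\eqref{rp} and~\eqref{rq} whenever $\beta^2\ge3/4$. Hence Theorem~\ref{thm:full} applies with $\gamma=3$. Moreover,
\begin{align*}
\rho(1+\gamma\beta^{-1})<4\kappa(\beta+3)<4^{3-r}.
\end{align*}
Theorem~\ref{thm:red} and Corollary~\ref{cor:track} therefore certify a controller with three states and four nonlinearities, however long the chain is.

\section{Conclusion}\label{sec:end}
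Without oddness, small GD singular values do not imply that an accurate low-order model exists. For systems with structured Gramians or structured Riccati solutions, the values of the nonlinear blocks supply enough information to restore the error bound and the closed-loop guarantee.

Two questions remain open. First, Theorem~\ref{thm:neg} concerns open-loop approximation, and we have not proved a corresponding lower bound for all controllers of~\eqref{gsys}. Second, it does not exclude a bound that both counts multiplicities and allows more than $r$ states in the model.

\appendices

\section{Proof of Theorem~\ref{thm:neg}}
\subsection{The System and Its Gramians}
Rounding off the tip of a cone gives a smooth $\varrho:\bR^2\to\bR$ with $|\nabla\varrho|\le1$ and $\varrho(s,\ell)\ge\sqrt{s^2+\ell^2}$, where equality holds for $s^2+\ell^2\ge1$. Let $\alpha:=\sigma/18$. Given $L>0$, put $L':=L+3/\alpha$. Choose a smooth $\vartheta:\bR\to[-1,1]$ with $|\vartheta'|\le\alpha$ that equals $-1$ on $(-\infty,L]$ and $1$ on $[L',\infty)$. Define
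\begin{align*}
N(s,\ell)&:=\varrho(s,\ell)-\ell\ge0,\\
\Psi(s,\ell)&:=s\,\vartheta(\log(s^2+\ell^2)).
\end{align*}
Near the origin $\Psi=-s$, so both functions are smooth. Subscripts denote partial derivatives. From $N_s^2+(N_\ell+1)^2\le1$ and direct differentiation,
\begin{align}
2N_\ell\le-N_s^2,\quad|\Psi_s|\le\tfrac32,\quad|\Psi_\ell|\le2\alpha|N_s|.\label{der}
\end{align}
Also, since $N=s^2/(\sqrt{s^2+\ell^2}+\ell)$ for $\ell\ge1$,
\begin{align}
\frac{s^2}{3\ell}\le N(s,\ell)\le\frac{s^2}{2\ell}\quad\text{for }|s|\le1\le\ell.\label{Nb}
\end{align}

For a skew-symmetric matrix $\Omega$, a vector $a$, and $0<\mu\le1/10$, consider the system with state $(x_1,x_2,h)$ given by
\begin{align}
\dot x_1&=-x_1+u,\nonumber\\
\dot x_2&=-x_2+\Psi(x_1,\ell),\qquad y=x_2,\nonumber\\
\dot h&=(\Omega-\mu I)h+aN(x_1,\ell),\qquad\ell:=1+a^\top h.\label{bad}
\end{align}
Its drift is smooth, globally Lipschitz, and zero at the origin. From rest, $\|y\|\le\|\Psi\|\le\|x_1\|\le\|u\|$.

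Let $\varepsilon:=2\mu$, $W:=\diag(w_1,w_2,w_3I)\succ0$, $v=(v_1,v_2,v_3)$, and $\omega:=N_sa^\top v_3$. By~\eqref{der},
\begin{align*}
2v^\top W\partial f\,v\le{}&-2w_1v_1^2\\
&+w_2(-2v_2^2+3|v_1v_2|+4\alpha|v_2\omega|)\\
&+w_3(-\varepsilon|v_3|^2+2\omega v_1-\omega^2).
\end{align*}
We use $3|v_1v_2|\le\frac12v_2^2+\frac92v_1^2$, $4\alpha|v_2\omega|\le\frac12v_2^2+8\alpha^2\omega^2$, and $2\omega v_1\le\frac12\omega^2+2v_1^2$. This gives
\begin{align*}
2v^\top W\partial f\,v\le{}&-(2w_1-\tfrac92w_2-2w_3)v_1^2-w_2v_2^2\\
&-\varepsilon w_3|v_3|^2-(\tfrac12w_3-8\alpha^2w_2)\omega^2.
\end{align*}
Recall that $\varepsilon\le1/5$. For $(w_1,w_2,w_3)=(1,\frac18,\frac19)$, the right-hand side is at most $-\varepsilon|v|_W^2-v_1^2$. For $(w_1,w_2,w_3)=(9,2,\sigma^2/9)$, it is at most $-\varepsilon|v|_W^2-v_2^2$. Hence
\begin{align*}
X=\diag(1,8,9I),\quad Y=\diag(9,2,\sigma^2I/9)
\end{align*}
are GD Gramians. The singular values are $4,3,\sigma,\dots,\sigma$, whatever $L$, $\Omega$, $a$, and $\mu$ are.

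\subsection{Proof of Item 1)}
\begin{IEEEproof}
Take $h$ scalar, $\Omega=0$, $a=1$, and $L=\log4$. From rest, $\ell\ge1$. If $|u|\le1$, then $|x_1|\le1$, and~\eqref{Nb} gives
\begin{align}
-2\mu\ell^2+\tfrac23x_1^2\le\tfrac{d}{dt}\ell^2\le x_1^2.\label{count}
\end{align}

Let $\mathcal L$ be the minimal linear system $\dot x_1=-x_1+u$, $\dot x_2=-x_2-x_1$, $y=x_2$. Fix a nonzero $y_*\in C_c^\infty(0,1)$, and put $s_*:=-\dot y_*-y_*$ and $u_*:=\dot s_*+s_*$. The input $u_*$ drives $\mathcal L$ along $(s_*,y_*)$ and returns it to rest. Next, choose $u_\xi\in C_c^\infty(1,2)$, linear in $\xi\in\bR^2$, such that the resulting state of $\mathcal L$ at time $2$ is an invertible function of $\xi$. By observability, a bounded linear map $\mathcal O$ recovers $\xi$ from the output on $[2,3]$.

Scale these choices so that $|\lambda u_*+u_\xi|\le1$ for $\lambda\in[0,1]$ and $\xi$ in the closed unit disc $\mathbb D$. Such an input has energy at most $2$, so~\eqref{count} gives $x_1^2+\ell^2\le4$. Therefore,~\eqref{bad} responds to it, and to each of its delays, exactly as $\mathcal L$ does.

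Consider a second-order model with a sufficiently small error $\cE$. Below, the constants in $O(\cE)$ depend only on the choices just made, and not on $\sigma$ or $\mu$. Let $\zeta^*(t)$ be the state of the model under zero input. The corresponding output is zero.

\emph{Step 1: an input that leaves no trace in the model.} Fix an integer $k\ge0$, and apply $\lambda u_*+u_\xi$ delayed by $2k$. Let $Z_\lambda(\xi)$ be the state of the model at time $2k+2$. It is continuous in $(\lambda,\xi)$, and $Z_0(0)=\zeta^*(2k+2)=:\bar\zeta$. For $\zeta$ in the compact range of $Z$, let $J(\zeta)$ be $\mathcal O$ applied to the next time unit of the zero-input output of the model. The map $J$ is continuous, and we extend it continuously to $\bR^2$. The definition of $\cE$ gives
\begin{align}
|J(Z_\lambda(\xi))-\xi|\le c_1\cE(\lambda+|\xi|)\label{acc}
\end{align}
for a fixed constant $c_1$. Assume $c_1\cE<1/2$. Then $J(\bar\zeta)=0$, and $Z_\lambda(\xi)\ne\bar\zeta$ whenever $|\xi|=1$. Moreover, $J\circ Z_0$ vanishes only at $\xi=0$, and its Brouwer degree on $\mathbb D$ at $0$ is one.

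The product formula for the degree~\cite[Sec.~5]{Deimling} reads
\begin{align*}
1=\sum_\Gamma\deg(Z_0,\mathbb D,\Gamma)\deg(J,\Gamma,0),
\end{align*}
where $\Gamma$ runs over the bounded components of $\bR^2\setminus Z_0(\partial\mathbb D)$. For some $\Gamma$, both factors are nonzero. This component lies in $Z_0(\mathbb D)$ and contains a zero of $J$. That zero must be $Z_0(0)=\bar\zeta$. Hence $\deg(Z_0,\mathbb D,\bar\zeta)\ne0$. By homotopy in $\lambda$, there is $\xi_k\in\mathbb D$ with $Z_1(\xi_k)=\bar\zeta$. By~\eqref{acc}, $|\xi_k|\le2c_1\cE$.

\emph{Step 2: repetition.} Apply $u_*+u_{\xi_k}$ on $[2k,2k+2]$ for $k=0,\dots,M-1$. The model starts each period at $\zeta^*(2k)$. It therefore responds as if there had been no earlier input, and its output is within $O(\cE)$ of $y_*$ in $L_2$ on each period.

Extend $s_*$ and $y_*$ with period two. In the plant, $x_1=s_*+O(\cE)$ uniformly on $[0,2M]$. For small $\cE$, each period thus contributes at least $\frac12\int_0^1s_*^2$ to $\int x_1^2$. By~\eqref{count}, $\ell^2\ge c_2/\mu$ on $[t_0,2M]$, where $t_0:=4+1/\mu$ and $c_2>0$ is fixed. We choose $\mu$, independently of the model, so that $c_2/\mu\ge e^{L'}$. Then $\dot x_2=-x_2+x_1$ on $[t_0,2M]$. On this interval,
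\begin{align*}
|y(t)+y_*(t)|\le O(\cE)+2e^{-(t-t_0)}.
\end{align*}
Since $\|u\|^2\le2M$, letting $M\to\infty$ yields
\begin{align*}
\sqrt2\,\cE\ge2\Big(\int_0^1y_*^2\,dt\Big)^{1/2}-O(\cE).
\end{align*}
This bounds $\cE$ from below by an absolute positive constant.
\end{IEEEproof}

\subsection{Proof of Item 2)}
We use the topological Tverberg theorem~\cite{BSS} in the following form. Let $\mathsf p$ be prime, and consider the simplex of probability vectors on $(\mathsf p-1)(r+1)+1$ indices. Every continuous map from this simplex to $\bR^r$ takes a common value at $\mathsf p$ vectors with pairwise disjoint supports.

\begin{IEEEproof}
\emph{Step 1: parameters and inputs.} Put $\eta:=\delta/3$. By stretching a bump function, choose $w>0$ and $\phi\in C_c^\infty(0,w)$ with $|\phi|\le1$ such that
\begin{align*}
e_0:=\|\phi\|^2,\quad e_1:=\|\phi\|^2+\|\dot\phi\|^2
\end{align*}
satisfy $e_0/e_1\ge1-\eta$. Define, in this order,
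\begin{align*}
L&:=\log\big(4+5e_0(1+1/\eta)\big),&\bar c&:=24e^{L'}/e_0,\\
d&:=2(r+1),&\theta&:=\frac{\eta}{4d(\bar c+1)}.
\end{align*}
Choose $M$ such that $2M+1$ is prime and $(1-\theta^d)^M\le\eta/2$. Put $U:=Md+1$ and $T:=3wU$.

We use $M$ periods of length $T$, each containing $U$ slots. Slot $(k,i)$ is $[t_{ki},t_{ki}+w]$, where $t_{ki}:=(k-1)T+3w(i-1)$. Given probability vectors $p^1,\dots,p^M$ on $\{1,\dots,U\}$, the input $u=\dot x_1+x_1$ produces
\begin{align}
x_1(t)=\sum_{k,i}\sqrt{p_i^k}\,\phi(t-t_{ki}).\label{inputs}
\end{align}
Then $|x_1|\le1$ and $\|u\|^2=\|x_1-\dot x_1\|^2=Me_1$. Define the \emph{count} $c_i^k:=\sum_{k'<k}p_i^{k'}$.

\emph{Step 2: the plant responds to the counts.} We choose $\Omega$, $a$, and $\mu$ so that, for all signals~\eqref{inputs} and throughout slot $(k,i)$,
\begin{align}
\Psi=-x_1\ \text{ if }c_i^k\le1/\eta,\qquad\Psi=x_1\ \text{ if }c_i^k\ge\bar c.\label{modes}
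\end{align}
From~\eqref{bad},
\begin{align}
\ell(t)=1+\int_0^tK(t-\tau)N(x_1(\tau),\ell(\tau))\,d\tau,\label{volt}
\end{align}
where $K(t)=e^{-\mu t}a^\top e^{\Omega t}a$. First, let $\ell_0$ solve~\eqref{volt} with $K$ replaced by the periodic tent function
\begin{align*}
K_0(t):=\sum_{m\in\mathbb Z}\max\{0,\,1-|t-mT|/(2w)\}.
\end{align*}
Since $K_0,N\ge0$, we have $\ell_0\ge1$. Thus $N(x_1,\ell_0)$ vanishes outside the slots. For $t$ and $\tau$ in slots, $K_0(t-\tau)$ lies in $[\frac12,1]$ if the two slots have the same index $i$, and it is zero otherwise.

Let $E_i(t)$ and $I_i(t)-1$ be the integrals of $x_1^2$ and of $N(x_1,\ell_0)$ over the slots of index $i$, up to time $t$. In these slots, $I_i/2\le\ell_0\le I_i$. Hence~\eqref{Nb} gives $\frac23x_1^2\le\frac{d}{dt}I_i^2\le2x_1^2$ there, and
\begin{align*}
1+\tfrac23E_i\le I_i^2\le1+2E_i.
\end{align*}

The cosine coefficients of $K_0$ are nonnegative and summable, because the Fourier transform of a tent is a squared sinc function. Each partial sum of the series has the form $a^\top e^{\Omega t}a$, where $\Omega$ consists of a zero and planar rotation generators. Taking a long partial sum and a small $\mu$ makes $K$ uniformly close to $K_0$ on $[0,MT]$, with $|K|\le1$. Now $N$ is globally Lipschitz and $N(x_1,\ell_0)\le1/2$. By Gronwall's inequality, we can therefore ensure $|\ell-\ell_0|\le1/2$ on $[0,MT]$ for all signals~\eqref{inputs} at once. This fixes the plant.

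In a slot of index $i$, we now have $I_i/4\le\ell\le3I_i/2$, and so
\begin{align*}
E_i/24\le x_1^2+\ell^2\le4+5E_i.
\end{align*}
In slot $(k,i)$, $e_0c_i^k\le E_i\le e_0(c_i^k+1)$. The definitions of $L$ and $\bar c$ give~\eqref{modes}.

\emph{Step 3: the model cannot remember the choices.} Consider any model of order $r$. Given its state at the start of period $k$, its state at the end depends continuously on $p^k$. Since $U=2M(r+1)+1$, the Tverberg theorem gives $2M+1$ vectors with disjoint supports that lead to the same end state. At most $U/(d+1)\le M$ of these supports have more than $d$ elements. Select $M$ of the other vectors, and call them the \emph{options} $p^{k,1},\dots,p^{k,M}$. Since $Md\le U$, their supports can be enlarged to disjoint sets $S_{k,1},\dots,S_{k,M}$ with exactly $d$ elements each.

Carry this out for $k=1,\dots,M$, always starting from the common end state of the preceding period. For any choice $p^k=p^{k,j_k}$, the output of the model in period $k$ depends only on $k$ and $j_k$. Consequently, if the $j_k$ are random, the number
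\begin{align*}
m_r:=\bE\int_0^{MT}y_r\,(x_1-\dot x_1)\,dt
\end{align*}
depends only on their marginal distributions. For the plant, integration by parts gives
\begin{align}
\int_0^{MT}y\,(x_1-\dot x_1)\,dt=\int_0^{MT}\Psi\,x_1\,dt.\label{corr}
\end{align}
Slot $(k,i)$ contributes at most $e_0p_i^k$ in absolute value to the right-hand side.

\emph{Step 4: two distributions with uniform marginals.} First, let the $j_k$ be independent and uniform. In each period, an index $i$ belongs to the support of at most one option. Hence $\bE p_i^k\le1/M$ and $\bE c_i^k\le1$. Since $c_i^k$ is independent of $p^k$, Markov's inequality gives
\begin{align*}
\bE\sum_{k,i}p_i^k\,\mathbf 1[c_i^k>1/\eta]\le\eta M.
\end{align*}
By~\eqref{modes}, the mean of~\eqref{corr} is at most $-(1-2\eta)Me_0$.

Second, give the $U$ indices independent labels, uniform on $[0,1]$, and use the same labels in all periods. Let $j_k$ minimize the largest label in $S_{k,j}$. These sets are disjoint and of equal size, so $j_k$ is again uniform. Call an index \emph{marked} if its label is at most $\theta$. The probability that $S_{k,j_k}$ contains an unmarked index is $(1-\theta^d)^M\le\eta/2$. The expected number of marked indices is $\theta U\le2\theta Md$. For every index $i$,
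\begin{align*}
\sum_kp_i^k\,\mathbf 1[c_i^k<\bar c]\le\bar c+1.
\end{align*}
Treating unmarked and marked indices separately, we obtain
\begin{align*}
\bE\sum_{k,i}p_i^k\,\mathbf 1[c_i^k<\bar c]\le\frac{\eta M}2+2\theta Md(\bar c+1)=\eta M.
\end{align*}
By~\eqref{modes}, the mean of~\eqref{corr} is now at least $(1-2\eta)Me_0$.

The number $m_r$ is the same for both distributions. It therefore differs from one of the two means by at least $(1-2\eta)Me_0$. Hence some sequence of options satisfies
\begin{align*}
\Big|\int_0^{MT}(y-y_r)(x_1-\dot x_1)\,dt\Big|\ge(1-2\eta)Me_0.
\end{align*}
The Cauchy--Schwarz inequality gives $\cE\ge(1-2\eta)e_0/e_1\ge1-\delta$.
\end{IEEEproof}

\section{Proofs for Structured Balancing}
\subsection{Preliminary Analysis}
Call a pair of signals $(\chi,\nu)$ \emph{admissible} if
\begin{align*}
\chi=(x,b),\quad\nu=(\dot x+\tfrac\varepsilon2x,\ a-Db),\quad b=\psi(t,a)
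\end{align*}
for a locally absolutely continuous $x$ and some signal $a$. The zero pair is admissible. A solution of~\eqref{lure}, with $a=Hx$, gives an admissible pair such that $\nu=\cA\chi+\cB u$ and $y=\cC\chi$.

Let $\cW\succeq0$ be structured, with state part $W$. By~\eqref{mono}, any two admissible pairs satisfy
\begin{align}
2(\chi-\chi')^\top\cW(\nu-\nu')\ge\big(\tfrac d{dt}+\varepsilon\big)|x-x'|_W^2\label{pass}
\end{align}
almost everywhere. For odd blocks,~\eqref{pass} also holds for sums of pairs. The next lemma takes the place of that property.

Let $\Sigma\succ0$ be diagonal and structured, with state part $\Sigma_x$ and smallest entry $s$. Consider a solution of~\eqref{lure} with input $u$. Consider also a solution, with input $u'$, of the system obtained by removing all states and blocks of value $s$. Pad its vector $\chi'=(x',b')$ with zeros, and put $\nu':=\cA\chi'+\cB u'$. Write $\chi_\pm:=\chi\pm\chi'$, and similarly for the other signals.

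\begin{lem}\label{lem:key}
The function $V:=|x_-|_{\Sigma_x}^2+s^2|x_+|_{\Sigma_x^{-1}}^2$ satisfies
\begin{align*}
\dot V+\varepsilon V\le2\chi_-^\top\Sigma\nu_-+2s^2\chi_+^\top\Sigma^{-1}\nu_+.
\end{align*}
\red
\end{lem}
\begin{IEEEproof}
By the parallelogram identity, the right-hand side equals
\begin{align}
2\chi_-^\top(\Sigma-s^2\Sigma^{-1})\nu_-+4s^2\big(\chi^\top\Sigma^{-1}\nu+\chi'^\top\Sigma^{-1}\nu'\big).\label{para}
\end{align}
Since $s$ is the smallest entry of $\Sigma$, we have $\Sigma-s^2\Sigma^{-1}\succeq0$. This matrix vanishes on the removed coordinates. On the retained coordinates, both pairs are admissible, so~\eqref{pass} applies to the first term. It applies to the other two terms by comparison with the zero pair, because $\chi'$ vanishes on the removed coordinates. Thus~\eqref{para} is at least $\frac d{dt}+\varepsilon$ applied to
\begin{align*}
|x_-|^2_{\Sigma_x-s^2\Sigma_x^{-1}}+2s^2\big(|x|^2_{\Sigma_x^{-1}}+|x'|^2_{\Sigma_x^{-1}}\big),
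\end{align*}
and this expression equals $V$.
\end{IEEEproof}

\subsection{Proofs of Theorem~\ref{thm:mod} and Corollary~\ref{cor:state}}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:mod}]
Since $\Sigma$ is diagonal, item 1) follows by taking principal submatrices. By~\eqref{sc} and~\eqref{so}, all vectors $\chi$ and $u$ satisfy
\begin{align}
2\chi^\top\Sigma^{-1}(\cA\chi+\cB u)\le|u|^2,\quad2\chi^\top\Sigma\cA\chi\le-|\cC\chi|^2.\label{forms}
\end{align}
The first inequality and~\eqref{pass} show that solutions exist on $[0,\infty)$, also for every truncation.

Remove the smallest value $s$, and use the same input in both systems. Then $\nu_-=\cA\chi_-$ and $\nu_+=\cA\chi_++2\cB u$. Lemma~\ref{lem:key} and~\eqref{forms} give
\begin{align*}
\dot V\le-|y-y'|^2+4s^2|u|^2.
\end{align*}
Hence $\|y-y'\|\le2s\|u\|$ for zero initial states. By item 1), the step can be repeated for the elements of $\bV_\kappa$ in increasing order. The triangle inequality gives item 2).
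\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:state}]
The system with output $\tilde y_r$ inherits balanced structured Gramians. This system and~\eqref{lure} have the same truncation at level $\kappa=\sigma_{r+1}$. Apply Theorem~\ref{thm:mod} to both, and add the two bounds.
\end{IEEEproof}

\subsection{Repeated Values for an Odd Drift}\label{app:odd}
For completeness, we check that the argument of~\cite{BVSN,Kawano} counts a repeated value once. Let~\eqref{sys} be GD balanced with Gramian $\Sigma$, and let $f$ be odd. Remove all states of the smallest value $s$. Put $\nu:=f(x)+Bu$ and $\nu':=f(x')+Bu$, where $x'$ is the padded reduced state. Then
\begin{align*}
\nu_-=f(x)-f(x'),\quad\nu_+=f(x)-f(-x')+2Bu.
\end{align*}
Integrating~\eqref{gdo} and~\eqref{gdc} along segments gives $2x_-^\top\Sigma\nu_-\le-|y-y'|^2$ and $2x_+^\top\Sigma^{-1}\nu_+\le4|u|^2$. By~\eqref{para}, $\dot V=2x_-^\top\Sigma\nu_-+2s^2x_+^\top\Sigma^{-1}\nu_+$. Hence $\|y-y'\|\le2s\|u\|$, whatever the multiplicity of $s$ is.

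\section{Proofs for Structured LQG and $H_\infty$-Balancing}
For $T<\infty$ and $\varepsilon_0\in\{0,\varepsilon\}$, let $\|g\|_T^2:=\int_0^Te^{\varepsilon_0t}|g|^2dt$.

\subsection{Proof of Theorem~\ref{thm:rcr}}
\begin{IEEEproof}
We work in balanced coordinates. For arbitrary vectors $\chi$ and $u$, put $\nu=\cA\chi+\cB u$, $g=(u,\beta\cC\chi)$, and $v=u+\beta^2\cB^\top\Pi\chi$. Completing squares in~\eqref{rp} and~\eqref{rq} gives
\begin{align}
2\beta^2\chi^\top\Pi\nu\le|v|^2-|g|^2,\qquad2\chi^\top\Pi^{-1}\nu\le|g|^2.\label{lqg}
\end{align}
By the first inequality and~\eqref{pass}, a solution of the right coprime representation exists on every bounded interval on which $v$ is square integrable. From rest, it satisfies $\|g\|\le\|v\|$. The same holds for every truncation.

Remove the smallest value $s$, and drive both representations by the same $v$. Apply the first inequality of~\eqref{lqg} to the difference of the signals and the second to their sum. Lemma~\ref{lem:key}, with $\Sigma=\Pi$, gives
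\begin{align*}
\beta^2(\dot V+\varepsilon V)\le-|g_-|^2+\beta^2s^2|g_+|^2.
\end{align*}
Substitute $|g_+|^2=2|g|^2+2|g'|^2-|g_-|^2$, multiply by $e^{\varepsilon_0t}$, and integrate. For arbitrary initial states, we obtain
\begin{align}
\|g-g'\|_T\le{}&\frac{2\beta s}{\sqrt{1+\beta^2s^2}}\max\{\|g\|_T,\|g'\|_T\}\nonumber\\
&+\sqrt{V(0)}.\label{step}
\end{align}
Take zero initial states and $\varepsilon_0=0$, and sum over the successive truncations.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:full}}
\begin{IEEEproof}
Item II) gives $\cS\succ0$. If $p_j$ is the weight of block $j$ in $\cP$, then $R_{22}=\diag(2p_jd_jI_{k_j})$. The equation for the $j$th part of $a_c$ therefore has the form
\begin{align*}
a+c_j\psi_j(t,a)=\hat H_jx_c,\quad c_j\ge0.
\end{align*}
The left-hand side is continuous and strongly monotone in $a$. It is thus a bijection, and its inverse is $1$-Lipschitz and continuous in $t$. This proves well-posedness.

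Let $(\chi,\nu)$ and $(\chi_c,\nu_c)$ be the admissible pairs of the plant and the controller. Then $\nu=\cA\chi+\cB(u+w_u)$, and~\eqref{ctrl} reads $u=-\cB^\top\cP\chi_c$ with
\begin{align*}
\nu_c={}&(\cA-\beta^2\cB\cB^\top\cP)\chi_c\\
&+\cS^{-1}\big(\gamma^2\cC^\top(y-\cC\chi_c)-\cR\chi_c\big).
\end{align*}
Put $e:=\chi_c-\chi$, $p:=\cB^\top\cP e$, $s:=\cB^\top\cS e$, and $\omega:=w_u-\gamma^{-2}\cB^\top\cP\chi$. The definition of $\cR$ gives the identity
\begin{align}
2\chi^\top\cP\nu=|p|^2-|z|^2+\gamma^2|w_u|^2-\gamma^2|\omega|^2-|\chi|_\cR^2.\label{one}
\end{align}
Next,
\begin{align*}
\nu_c-\nu={}&\cA e+\cB(\gamma^{-2}p-\omega)\\
&+\cS^{-1}\big(\gamma^2\cC^\top(w_y-\cC e)-\cR\chi_c\big).
\end{align*}
From~\eqref{rp},~\eqref{rq}, and $\gamma^2\beta^2+1=\gamma^2$,
\begin{align*}
2e^\top\cS\cA e\le\gamma^2|\cC e|^2+|e|_\cR^2-\gamma^{-2}|s+p|^2-\beta^2|p|^2.
\end{align*}
Consequently,
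\begin{align}
2e^\top\cS(\nu_c-\nu)\le{}&-\gamma^{-2}|s|^2-2s^\top\omega-|p|^2\nonumber\\
&-\gamma^2|\cC e|^2+2\gamma^2w_y^\top\cC e\nonumber\\
&+|e|_\cR^2-2e^\top\cR\chi_c\nonumber\\
\le{}&\gamma^2|\omega|^2-|p|^2+\gamma^2|w_y|^2\nonumber\\
&+|\chi|_\cR^2-|\chi_c|_\cR^2.\label{two}
\end{align}
Add~\eqref{one} and~\eqref{two}, and use~\eqref{pass} and $\cR\succeq0$. The positive definite function $V_c:=|x|_P^2+|x_c-x|_S^2$ then satisfies
\begin{align}
\dot V_c+\varepsilon V_c\le\gamma^2|w|^2-|z|^2.\label{diss}
\end{align}
Global existence, the gain bound, and GES follow.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:red}}
\begin{IEEEproof}
We work in balanced coordinates. The truncated plant satisfies the hypotheses of Theorem~\ref{thm:full}, so $K_\kappa$ is well posed. Consider a solution of the closed loop of~\eqref{gsys} and $K_\kappa$ on a compact interval $[0,T]$. Put $\iota:=|x(0)|+|x_c(0)|$. The constants $c_1,c_2,c_3$ below depend only on $\Pi$, $\gamma$, and $\kappa$.

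\emph{Step 1: a chain of comparison systems.} Let $u_0:=u+w_u$, $y_0:=Cx$, and $v:=u_0+\beta^2B^\top Px$. Remove the $k$ elements of $\bV_\kappa$ one at a time, in increasing order. Drive the right coprime representation of each resulting system by $v$, starting from the retained part of $x(0)$. These solutions exist on $[0,T]$. Denote their outputs by $g_i=(u_i,\beta y_i)$, $i=1,\dots,k$. Define $g_0:=(u_0,\beta y_0)$ and
\begin{align*}
\Delta:=\sum_{i=1}^k\|g_i-g_{i-1}\|_T,\qquad\bar g:=(u_0,\beta y_k).
\end{align*}
For every $i$,
\begin{align*}
\|g_i-\bar g\|_T\le\|g_i-g_0\|_T+\|g_i-g_k\|_T\le\Delta.
\end{align*}
Summing~\eqref{step} therefore gives
\begin{align}
\Delta\le\rho(\|\bar g\|_T+\Delta)+c_1\iota.\label{D1}
\end{align}

\emph{Step 2: the reduced-order loop.} The last comparison system and the actual controller state together solve the closed loop of the truncated plant and $K_\kappa$, with
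\begin{align*}
w_r:=(u_k-u,\ y-y_k),\qquad z_r:=(u,y_k).
\end{align*}
Since $w_r-w=(u_k-u_0,\ y_0-y_k)$, we have $\|w_r\|_T\le\|w\|_T+\Delta/\beta$. Inequality~\eqref{diss} for this loop yields
\begin{align}
\|z_r\|_T\le\gamma\|w\|_T+\gamma\Delta/\beta+c_2\iota.\label{D2}
\end{align}
Moreover, $\|\bar g\|_T\le\|z_r\|_T+\|w\|_T$. Substituting into~\eqref{D1} gives
\begin{align}
\big(1-\rho(1+\gamma/\beta)\big)\Delta\le\rho(1+\gamma)\|w\|_T+c_3\iota.\label{D3}
\end{align}

\emph{Step 3: conclusions.} By item II) and~\eqref{D3}, the quantities $\Delta$, $\|w_r\|_T$, and $\|g_0\|_T$ are at most a constant times $\|w\|_T+\iota$, uniformly in $T$. Since $\cP=\cQ=\Pi$, the second inequality of~\eqref{lqg} and~\eqref{pass} give
\begin{align*}
e^{\varepsilon_0T}|x(T)|^2_{P^{-1}}\le|x(0)|^2_{P^{-1}}+\|g_0\|_T^2.
\end{align*}
Likewise,~\eqref{diss} for the reduced-order loop bounds $e^{\varepsilon_0T}|x_c(T)|^2$ by a constant times $\iota^2+\|w_r\|_T^2$. With $\varepsilon_0=0$, these estimates exclude finite escape times. With $\varepsilon_0=\varepsilon$ and $w=0$, they prove item 2).

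Finally, take $\varepsilon_0=0$ and $\iota=0$. By~\eqref{D2},
\begin{align*}
\|z\|_T\le\|z_r\|_T+\Delta/\beta\le\gamma\|w\|_T+(1+\gamma)\Delta/\beta.
\end{align*}
Inserting~\eqref{D3} and letting $T\to\infty$ proves item 1).
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{Moore} B.~C. Moore, ``Principal component analysis in linear systems: Controllability, observability, and model reduction,'' \emph{IEEE Trans. Autom. Control}, vol.~26, pp. 17--32, 1981.
\bibitem{Enns} D.~F. Enns, ``Model reduction with balanced realizations: An error bound and a frequency weighted generalization,'' in \emph{Proc. 23rd IEEE Conf. Decision and Control}, 1984, pp. 127--132.
\bibitem{Glover} K.~Glover, ``All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds,'' \emph{Int. J. Control}, vol.~39, pp. 1115--1193, 1984.
\bibitem{MG} D.~Mustafa and K.~Glover, ``Controller reduction by $\mathcal H_\infty$-balanced truncation,'' \emph{IEEE Trans. Autom. Control}, vol.~36, pp. 668--682, 1991.
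\bibitem{Scherpen} J.~M.~A. Scherpen, ``Balancing for nonlinear systems,'' \emph{Syst. Control Lett.}, vol.~21, pp. 143--153, 1993.
\bibitem{PF} L.~Pavel and F.~W. Fairman, ``Controller reduction for nonlinear plants: An $L_2$ approach,'' \emph{Int. J. Robust Nonlinear Control}, vol.~7, pp. 475--505, 1997.
\bibitem{KGB} B.~Kramer, S.~Gugercin, and J.~Borggaard, ``Nonlinear balanced truncation: Part 2, model reduction on manifolds,'' arXiv:2302.02036, 2023.
\bibitem{BVSN} B.~Besselink, N.~van~de Wouw, J.~M.~A. Scherpen, and H.~Nijmeijer, ``Model reduction for nonlinear systems by incremental balanced truncation,'' \emph{IEEE Trans. Autom. Control}, vol.~59, pp. 2739--2753, 2014.
\bibitem{KS} Y.~Kawano and J.~M.~A. Scherpen, ``Model reduction by generalized differential balancing,'' in \emph{Mathematical Control Theory I}. Springer, 2015, pp. 349--362.
\bibitem{Kawano} Y.~Kawano, ``Controller reduction for nonlinear systems by generalized differential balancing,'' arXiv:2111.03209, 2021.
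\bibitem{Redmann} M.~Redmann, ``Model reduction for fully nonlinear stochastic systems,'' arXiv:2508.02263, 2025.
\bibitem{BSS} I.~B\'ar\'any, S.~B. Shlosman, and A.~Sz\H{u}cs, ``On a topological generalization of a theorem of Tverberg,'' \emph{J. London Math. Soc. (2)}, vol.~23, pp. 158--164, 1981.
\bibitem{AMS} N.~Alon, Y.~Matias, and M.~Szegedy, ``The space complexity of approximating the frequency moments,'' \emph{J. Comput. Syst. Sci.}, vol.~58, pp. 137--147, 1999.
\bibitem{Broder} A.~Z. Broder, ``On the resemblance and containment of documents,'' in \emph{Proc. Compression and Complexity of Sequences}, 1997, pp. 21--29.
\bibitem{BDG} C.~L. Beck, J.~Doyle, and K.~Glover, ``Model reduction of multidimensional and uncertain systems,'' \emph{IEEE Trans. Autom. Control}, vol.~41, pp. 1466--1477, 1996.
\bibitem{ARB} L.~Andersson, A.~Rantzer, and C.~Beck, ``Model comparison and simplification,'' \emph{Int. J. Robust Nonlinear Control}, vol.~9, pp. 157--181, 1999.
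\bibitem{CG1} Y.-C. Chu and K.~Glover, ``Bounds of the induced norm and model reduction errors for systems with repeated scalar nonlinearities,'' \emph{IEEE Trans. Autom. Control}, vol.~44, pp. 471--483, 1999.
\bibitem{CG2} Y.-C. Chu and K.~Glover, ``Stabilization and performance synthesis for systems with repeated scalar nonlinearities,'' \emph{IEEE Trans. Autom. Control}, vol.~44, pp. 484--496, 1999.
\bibitem{BVN} B.~Besselink, N.~van~de Wouw, and H.~Nijmeijer, ``Model reduction for nonlinear systems with incremental gain or passivity properties,'' \emph{Automatica}, vol.~49, pp. 861--872, 2013.
\bibitem{BN} A.~Ben-Tal and A.~Nemirovski, ``On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty,'' \emph{SIAM J. Optim.}, vol.~12, pp. 811--833, 2002.
\bibitem{Packard} A.~Packard, ``Gain scheduling via linear fractional transformations,'' \emph{Syst. Control Lett.}, vol.~22, pp. 79--92, 1994.
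\bibitem{AG} P.~Apkarian and P.~Gahinet, ``A convex characterization of gain-scheduled $H_\infty$ controllers,'' \emph{IEEE Trans. Autom. Control}, vol.~40, pp. 853--864, 1995.
\bibitem{Deimling} K.~Deimling, \emph{Nonlinear Functional Analysis}. Springer, 1985.
\end{thebibliography}

\end{document}
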